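# Exact multiple instance margin maximization in near-linear time for perturbed data of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider soft margin maximization with a linear classifier in multiple instance learning (MIL). The problem is NP-hard, and the known exact guarantee for $n$ instances with $d$ features is $n^{O(d)}$. We show that measurement noise removes $d$ from the exponent of $n$. Take arbitrary disjoint labeled bags in the unit ball, and add independent Gaussian noise of standard deviation $\sigma\le1$ to every coordinate. For any polynomially bounded penalty (and inverse penalty), our algorithm finds the exact global optimum of the perturbed problem, with probability 0.99, in $n\,(d+1/\sigma+\log n)^{O(d)}$ real arithmetic operations. Nothing is assumed about bag sizes, separability, or the minimizers of the expected objective. The same bound holds for minimizing the number of misclassified bags, which includes ordinary 0–1 loss linear classification. The algorithm does not certify its answer. Under the randomized exponential time hypothesis, the exponent of $1/\sigma$ for margin maximization cannot be reduced to $o(d)$.

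*Keywords:* Multiple instance learning; Support vector machines; Branch and bound; Smoothed analysis; Global optimization

## 1. Introduction

In multiple instance learning (MIL), labels are attached to bags of instances. A positive label says that some instance in the bag is positive, without saying which one. The model comes from drug activity prediction, where a bag holds the conformations of a molecule [9]. Its sample complexity grows only slowly with the bag size [19], so the main obstacle is computational.

Support vector machines (SVMs) are extended to MIL in [1,14], and both papers use local methods. It is shown in [10] that convex formulations cannot capture exactly the consistent hyperplanes. Kundakcioglu, Seref and Pardalos [13] seek the global optimum. They give a mixed 0–1 quadratic program, prove that it is NP-hard, and design a branch and bound algorithm for data with many instances and few features. In their experiments, neither that algorithm nor CPLEX solves a problem with more than 120 instances to optimality within an hour. They ask whether a better constant $M$ or another formulation would help. Formulations that count errors are studied in [17].

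For fixed $d$, enumerating the faces of a hyperplane arrangement solves these problems in time $n^{O(d)}$. We know of no earlier exact algorithm for perturbed data with a better exponent. For the 0–1 loss with single instances the best worst-case bound is $O(n^d)$, and it is essentially optimal under the affine degeneracy conjecture [15].

Smoothed analysis [20] measures complexity on arbitrary inputs that have been slightly perturbed. In learning, it has been applied to local search [2] and to approximate prediction [5]. Exact smoothed algorithms for discrete problems are obtained in [3], using an isolation lemma for linear functions with perturbed coefficients. The closest algorithmic precedent is [11], which maximizes a one-dimensional Brownian path by using bounds that hold with high probability and counting near-optimal grid points.

This paper shows that the problem of [13] is solved exactly in near-linear time on perturbed data, in every fixed dimension. Classical localization arguments use a curved, isolated minimum of the expected objective [12]. Such a minimum need not exist here. For example, if all instances have mean zero, the expected objective is rotation invariant and the noise alone determines the best direction.

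Our main tool is an isolation lemma that works at every scale and for any shape of the expected objective. Given a nearly optimal direction, we move a few instances so that it beats all distant directions, while at most doubling the probability of any event, up to a negligible term. It follows that few directions are nearly optimal. Small changes of measure of this kind are familiar from lower bounds on fluctuations [6].

Section 2 states the main theorem and two negative results. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 discusses open questions.

## 2. Margin maximization for perturbed multiple instance data

### 2.1. Problem formulation and main result

Let $x_1,\dots,x_n\in\mathbb R^d$ be partitioned into bags $I_1,\dots,I_m$ with labels $y_j\in\{1,-1\}$, both of which occur. Let $J^+$ index the positive bags, and let $I^\pm$ index the instances in positive and negative bags. For a penalty $C>0$ and sufficiently large $M$, the formulation of [13] is

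$$
\begin{aligned}
\min\quad&\tfrac12\|\psi\|^2+\tfrac C2\textstyle\sum_i\xi_i^2\\
\text{s.t.}\quad&\langle\psi,x_i\rangle+b\ge1-\xi_i-M(1-\eta_i),\quad \eta_i\in\{0,1\},&&i\in I^+,\\
&-\langle\psi,x_i\rangle-b\ge1-\xi_i,&&i\in I^-,\\
&\textstyle\sum_{i\in I_j}\eta_i\ge1,&&j\in J^+.
\end{aligned}\tag{1}
$$

Negative instances are charged separately in (1), so we regard each as a bag of its own. Then (1) is equivalent to minimizing

$$
F(\psi,b)=\frac12\|\psi\|^2+\frac C2\sum_j\Big(1-y_j\max_{i\in I_j}(\langle\psi,x_i\rangle+b)\Big)_+^2 .\tag{2}
$$

We call this the *margin problem*. In the *error problem*, a bag is predicted positive when $\max_{i\in I_j}(\langle\psi,x_i\rangle+b)>0$, and the number of wrong predictions is minimized. There, negative bags may have any size, and we put $C=1$.

The data are *$\sigma$-perturbed*, for $0<\sigma\le1$, if $x_i=a_i+\sigma g_i$. Here the bags, the labels and the centers $\|a_i\|\le1$ are fixed arbitrarily, and the $g_i$ are independent standard Gaussian vectors. The algorithm knows $\sigma$ but not the centers. We count arithmetic operations, square roots and comparisons of real numbers.

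**Theorem 2.1.** *Let $0<\varepsilon<1$. For each of the margin and error problems, there is a deterministic algorithm that uses at most*

$$
\frac n\varepsilon\Big(d+\frac1\sigma+\ln\frac n\varepsilon+|\ln C|\Big)^{O(d)}
$$

*operations and, on $\sigma$-perturbed data, returns an exact global minimizer with probability at least $1-\varepsilon$.*

The proof occupies Sections 3 and 4. The inequality $(\ln n)^k\le(k/\alpha)^kn^\alpha$ gives the following consequence.

**Corollary 2.2.** *Let $\varepsilon$ be constant and $|\ln C|=O(\ln n)$. For fixed $d$ and $\sigma$, the running time is $n(\log n)^{O(1)}$. In general it is at most $(2d/(\alpha\sigma))^{O(d)}n^{1+\alpha}$ for every $\alpha\in(0,1)$.*

### 2.2. Complexity barriers

We first show that the power of $1/\sigma$ is necessary. The reduction adapts Chan's reduction for box covering [4]. It is stated in the bit model, with the data rounded to polynomially many bits.

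**Theorem 2.3.** *Assume the randomized exponential time hypothesis. For no computable function $g$ can the margin problem on $\sigma$-perturbed data be solved with probability $2/3$ in time $g(d)(n/\sigma)^{o(d)}$. This holds for bags of size at most 4 and $1\le C\le n^{O(1)}$.*

**Proof.** Under the hypothesis, $k$-CLIQUE on vertices $1,\dots,V$ has no $g(k)V^{o(k)}$ algorithm [7]. Let $d=k+1$ and $\psi=(\psi_0,\dots,\psi_k)$. We describe a center by a linear form in $\psi$, whose coefficient vector is divided by $V+2$.

1. Add one negative instance with center $0$.
2. Add positive singletons $\psi_0$, $\ \psi_l-\psi_0/2$ and $(V+\frac12)\psi_0-\psi_l$, for $l=1,\dots,k$.
3. For $l<l'$ and each ordered pair $(a,a')$ of equal or nonadjacent vertices, add a positive bag with the four forms $\pm(\psi_l-a\psi_0)-\psi_0/2$ and $\pm(\psi_{l'}-a'\psi_0)-\psi_0/2$.

If every positive bag has a positive form, then rounding the ratios $\psi_l/\psi_0$ gives a clique. Conversely, a clique $(v_1,\dots,v_k)$ makes some form in every positive bag at least $1/2$ at $(1,v_1,\dots,v_k)$.

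Set $Y=8(V+2)V(k+1)$, $C=16Y^2$ and $\sigma=1/(50Y\sqrt{nd})$. With probability at least $0.99$, noise and rounding move every instance by at most $1/(4Y)$. A clique then gives zero slack at $\psi=8(V+2)(1,v_1,\dots,v_k)$, $b=-2$, so $\min F\le Y^2/2$.

Conversely, if $F(\psi,b)\le Y^2/2$, then $\|\psi\|\le Y$ and all slacks are at most $1/4$. Hence $b\le-1/2$, and every positive bag has a center with $\langle\psi,a_i\rangle\ge1$. The optimal value therefore decides CLIQUE, and $n/\sigma=(kV)^{O(1)}$. □

Next, we show why branching on $\eta$ gives weak bounds in every dimension. Related arguments for general branching appear in [8].

**Proposition 2.4.** *Let $M\ge8$, and let every positive bag have at least two instances. Consider a tree for (1) with $T$ leaves that branches on arbitrary valid linear disjunctions in $\eta$ and uses continuous relaxations. Its lower bound is at most $11C\log_2T$.*

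**Proof.** Consider the $2^{|J^+|}$ selections of one of the first two instances of each positive bag. Some leaf contains a fraction $1/T$ of them, and hence contains their average $\bar\eta$. Let $H_2$ be the binary entropy. By subadditivity of entropy, at most $\log_2T/(1-H_2(1/4))\le5.5\log_2T$ coordinates of $\bar\eta$ exceed $3/4$. At $\psi=0$, $b=-1$, each of these costs at most $2C$, and all other slacks can be zero. □

Such a tree needs $2^{\Omega(m)}$ leaves to close the gap when the optimum has order $Cm$. This agrees with Tables 5 and 6 of [13]. For the Fox data with $n=800$ and $d=5$, the CPLEX lower bound is about 197 after 3 minutes and 385 after 30, against incumbents above 9500.

## 3. A branch and bound algorithm over hyperplanes

Our algorithm branches on the hyperplane and ranks nodes by estimates that are accurate with high probability.

Let $K$ be the least power of two above $c_0+d+1/\sigma+\ln(n/\varepsilon)+|\ln C|$, where $c_0$ is a large absolute constant. All implied constants are absolute. Put

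$$
D=d+1,\qquad\gamma=K^{-12},\qquad\delta_0=K^{-40},\qquad \|z\|_K=K^2\|z\|.
$$

A quantity is *negligible* if it is $e^{-\Omega(K^4)}$. A union of $e^{O(K^3)}$ negligible events is negligible. This permits union bounds over a *fine net*, meaning a net of mesh $2^{-K^2}$ in $\|\cdot\|_K$.

We use Bernstein's inequality in the following form. If the $Z_j$ are independent, $|Z_j|\le1$ and $\sum\mathbb EZ_j^2\le V$, then, except with negligible probability,

$$
\Big|\sum_j(Z_j-\mathbb EZ_j)\Big|\le K^2\sqrt V+K^4.\tag{3}
$$

In particular, a count of independent events with mean $\mu$ lies between $\mu/2-2K^4$ and $2\mu+2K^4$.

Write $\hat x_i=(x_i,1)$. Except with negligible probability, $\|\hat x_i\|\le K^2$ for all $i$. The algorithm stops if this fails, and our deterministic estimates assume it. Probabilities refer to the unconditioned Gaussian law.

For the margin problem, let $b_0=\frac1m\sum_jy_j$, which is the unique minimizer of $F(0,\cdot)$.

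**Lemma 3.1.** *With probability at least $1-2e^{-2K}$, every minimizer of $F$ satisfies $e^{-13K}\le\|\psi^*\|\le e^K$ and $|b^*-b_0|\le K^2\|\psi^*\|$.*

**Proof.** Comparison with $F(0,0)$ gives $\|\psi^*\|^2\le Cn$. The derivative $\partial_bF$ is nondecreasing in every score $\langle\psi,x_i\rangle+b$. It is positive if all scores exceed $b_0$, and negative if all are below $b_0$. This gives the bound on $b^*$.

Fix the first instance of each bag as the selection. The resulting objective is an upper bound for $F$. Its $\psi_1$-derivative at $(0,b_0)$ is Gaussian with standard deviation at least $C\sigma$, and so has magnitude at least $e^{-4K}$ with probability at least $1-e^{-2K}$. This derivative is $e^{2K}$-Lipschitz. Hence $\min F\le F(0,b_0)-e^{-10K}/2$. On the other hand, if $\|\psi^*\|\le1$, then $\min F\ge F(0,b^*)-e^{2K}\|\psi^*\|$. Since $F(0,b^*)\ge F(0,b_0)$, the lower bound follows. □

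### 3.1. Branching scheme

For $\theta=(u,v)\in\mathbb R^d\times\mathbb R$, define the *scores* $s_i(\theta)=\langle\theta,\hat x_i\rangle$ and $h_j(\theta)=\max_{i\in I_j}s_i(\theta)$. They are 1-Lipschitz in $\|\cdot\|_K$. An instance attaining $h_j$ is a *top* instance.

For the margin problem, we try every power of two $t\in[e^{-14K},e^K]$ and substitute $\psi=tu$, $b=b_0+tv$. With $A_\pm=(1\mp b_0)/t$, the function $F/(Ct^2)$ becomes

$$
f(\theta)=\frac{\|u\|^2}{2C}+\frac12\sum_j\big(w_j(\theta)\big)_+^2,\qquad w_j=A_{y_j}-y_jh_j.\tag{4}
$$

For a selection $\eta$ of one instance per bag, let $f_\eta\ge f$ be the convex function obtained by using the selected scores in place of the $h_j$. For the error problem, $f$ is the error count and $A_\pm=0$.

By Lemma 3.1, for some $t$ a global minimizer $\theta^*$ lies in

$$
\Theta=\{1\le\|u\|\le2,\ |v|\le2K^2\}.
$$

For the error problem, we can take $\theta^*\in\Theta$ with $\|u^*\|=1$. This includes the two constant classifiers.

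A cube has *size* $\delta$ if its side is $\delta/K^3$, so that its $\|\cdot\|_K$-diameter is at most $\delta$. The *roots* are the grid cubes of size $\delta_0$ that meet $\Theta$, taken for each $t$. There are $K^{O(d)}$ roots. For a root $B$ with center $\theta_c$, let

$$
U=\{\theta:\|\theta-\theta_c\|_K\le\gamma/2\}.
$$

On $U$ we have $1/2\le\|u\|\le3$ and $|s_i|\le K^3$.

Each root is processed separately for $5K$ levels. At each level we split every retained cube into its $2^D$ children. A child $Q$ of size $\delta$ and center $\theta_Q=(u_Q,v_Q)$ is *admissible* in the error problem if it meets $\{\|u\|=1\}$. It is admissible in the margin problem if

$$
\partial_vf(u_Q,v_Q-\delta)\le0\le\partial_vf(u_Q,v_Q+\delta).\tag{5}
$$

A cube containing $\theta^*$ is admissible. For (5), this holds because $\partial_vf$ is nondecreasing in each score and vanishes at $\theta^*$.

Among the admissible children, we retain the $W=\lceil K^{c_1d}/\varepsilon\rceil$ with the smallest estimates $\hat f(Q)$, defined next. Here $c_1$ is a large absolute constant.

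### 3.2. Bounding scheme

We use the following result of Renegar [18]: the realizable sign vectors of $s$ polynomials of degree at most $p$ in $D$ variables, with $s,p\ge2$, can be listed in $(sp)^{O(D)}$ operations.

Let $e(Q)$ be the uniform distance on $Q$ from $f$ to the polynomials of degree at most $K^2$.

**Lemma 3.2.** *In $nK^{O(d)}$ operations one can compute a number $\hat f(Q)$ with*

$$
\big|\hat f(Q)-\min_Qf\big|\le4e(Q)+2^{-K^2}.\tag{6}
$$

**Proof.** We use the de la Vallée Poussin operator. Let $p=K^2$ and $q=2pD$. Let $\mathcal F_k(x)=\sum_{|l|<k}(1-|l|/k)e^{\mathrm ilx}\ge0$ be the Fejér kernel. Consider discrete convolution with $((p+q)\mathcal F_{p+q}-p\mathcal F_p)/q$ on equally spaced nodes, whose number is the least power of two above $2(p+q)$. It reproduces trigonometric polynomials of degree $p$, and its uniform norm is at most $1+2p/q=1+1/D$.

The substitution $x\mapsto\cos x$ gives an operator on an interval, with algebraic polynomials as values. Its $D$-fold tensor product, scaled to $Q$, has norm less than 3. Thus $K^{O(d)}$ evaluations of $f$ give a polynomial of degree $K^{O(1)}$ within $4e(Q)$ of $f$. We approximate its minimum on $Q$ by bisection on the value, using [18]. □

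### 3.3. Closing a node

In the error problem, a bag is *$\delta$-ambiguous at $\theta$* if $|h_j(\theta)|\le\delta$. In the margin problem, it is $\delta$-ambiguous if it is positive, $w_j(\theta)\ge-\gamma$, and its two largest scores differ by at most $2\delta$.

For a cube $Q$ of size $\delta$, an instance is *relevant* if, at $\theta_Q$, its bag is $\delta$-ambiguous and its score is within $2\delta$ of the top. We *close* every root and every retained cube that has at most $K^{10}$ relevant instances, by the procedure in Lemma 3.4. Closing produces candidates, and the algorithm returns the best candidate under the original objective.

**Lemma 3.3.** *Except with negligible probability, for every root and every $\theta\in U$, at most $3K^4$ instances $i$ satisfy $|A_{y_j}-y_js_i(\theta)|\le2^{-K^2}$, where $i\in I_j$.*

**Proof.** Each score has density at most $K$. At a point of a fine net, the expected count with the threshold doubled is less than 1. Apply (3) and a union bound. □

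**Lemma 3.4.** *A cube $Q$ with at most $K^{10}$ relevant instances can be closed in $nK^{O(d)}$ operations. If $\theta^*\in Q$ and the conclusion of Lemma 3.3 holds, one of the candidates is a global minimizer.*

**Proof.** For the error problem, form the arrangement of the facets of $Q$ and the hyperplanes $s_i=0$ for relevant $i$. The function $f$ is constant on each face inside $Q$. Take the average of the vertices of each such face as a candidate.

For the margin problem, list the sign vectors of the differences $s_i-s_k$ of relevant instances. Each determines a top relevant instance in every ambiguous bag. In all other bags, select the top instance at $\theta_Q$. Throughout $Q$, that instance either remains top or has zero loss. One of these $K^{O(d)}$ selections therefore has $f_\eta(\theta^*)=f(\theta^*)$, and $\theta^*$ minimizes this $f_\eta$.

It remains to recover $\theta^*$ from this $\eta$. We have $f_\eta(\theta)-f(\theta^*)\ge\|u-u^*\|^2/(2C)$. Hence the ellipsoid method [16] on $Q$ finds $\tilde u$ with $\|\tilde u-u^*\|_K\le2^{-K^3}$ in $K^{O(1)}$ iterations.

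Since $u^*\ne0$, some slack is positive at $\theta^*$. So $v^*$ is the only zero of $\partial_vf_\eta(u^*,\cdot)$. By monotonicity in the scores, every zero of $\partial_vf_\eta(\tilde u,\cdot)$ is within $2^{1-K^3}$ of $v^*$. Bisection now gives a point whose scores are all within $2^{-K^2}$ of those at $\theta^*$.

By Lemma 3.3, this determines which slacks are positive at $\theta^*$, with at most $3K^4$ exceptions. List the sign vectors of the exceptional slacks. For the correct one, $\theta^*$ is the unique stationary point of a strictly convex quadratic, and a linear system gives it exactly. We run these steps for every listed selection, and abandon a selection if it has too many exceptions. □

The whole algorithm uses $nK^{O(d)}/\varepsilon$ operations. Next, we prove that it retains a cube containing $\theta^*$ until that cube can be closed.

## 4. Analysis of the algorithm

Throughout this section, a root $B$ and its scale $t$ are fixed in advance of the noise.

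### 4.1. Gaussian estimates

For fixed $\theta$, the scores are independent Gaussians with standard deviation $\sigma\|u\|$. Let $\varphi_i$ and $\Phi_i$ be their densities and distribution functions. The next lemma is what allows arbitrary bag sizes.

**Lemma 4.1.** *Let $|z_i|\le2K^3$. Move $\theta$ within $U$, and move each $z_i$ by at most $100\gamma$. Then each $\varphi_i(z_i)$ changes by a factor $1+O(K^{-2})$. So does any product $\prod_i\Phi_i(z_i)$, unless it is below $e^{-K^4}$ both before and after the change.*

**Proof.** The standardized arguments $\zeta_i=(z_i-\mathbb Es_i)/(\sigma\|u\|)$ are $O(K^4)$ and change by $O(K^{-10})$. This proves the claim for densities.

Let $\Phi$ be the standard normal distribution function and $L=-\ln\Phi$. The Mills ratio bound $\Phi'(x)\le(1+x)(1-\Phi(x))$ for $x\ge0$ gives

$$
|L'(\zeta)|\le2(1+|\zeta|)L(\zeta),\qquad\zeta\in\mathbb R.\tag{7}
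$$

Thus $\sum_iL(\zeta_i)$ changes by a factor $1+O(K^{-6})$. If the sum is at most $K^4$ before or after the change, it changes by $O(K^{-2})$. □

We apply this lemma under integrals of one or two densities times a product of distribution functions. Scores beyond $\pm K^3$ contribute negligibly. Shifting the end of a half-line of integration is the same as shifting the arguments. Such integrals therefore change by a factor $1+O(K^{-2})$, up to a negligible additive term.

We now define deterministic parameters, all evaluated at $\theta_c$. The algorithm does not need them. For the error problem, let

$$
\kappa=\sum_j\sum_{i\in I_j}\varphi_i(0)\prod_{l\in I_j\setminus\{i\}}\Phi_l(0).
$$

For the margin problem, let

$$
\kappa=\sum_{j\in J^+}\ \sum_{i\ne k\in I_j}\int_{-\infty}^{A_+}\varphi_i(s)\varphi_k(s)\prod_{l\in I_j\setminus\{i,k\}}\Phi_l(s)\,ds,
$$

where the pairs $(i,k)$ are ordered, and let

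$$
N=\sum_j\Pr[w_j(\theta_c)>0],\qquad H=N+1/C,\qquad\omega=1+A_+.
$$

In both problems, $\kappa\le n^2K\le e^{3K}$. For fixed $\theta\in U$ and $\delta\le\gamma$, Lemma 4.1 gives

$$
\mathbb E\#\{\delta\text{-ambiguous bags}\}\le3\kappa\delta+1,\qquad
\mathbb E\#\{j:w_j(\theta)\ge-\gamma\}\le1.1N+1.\tag{8}
$$

The second inequality concerns the margin problem. Both remain valid with the slack threshold $-\gamma$ replaced by $-2\gamma$. Considering $A_+\le2K^3$ and $A_+>2K^3$ separately, we also get, for $|c|\le K^3$,

$$
A_+-c\le K^3\omega,\qquad A_+-c\ge\gamma\ \Longrightarrow\ A_+-c\ge K^{-16}\omega.\tag{9}
$$

**Lemma 4.2.** *The following hold except with negligible probability.*

*(a) For all $\theta\in B$ and $\delta\le\delta_0$, at most $K(\kappa\delta+K^4)$ bags are $\delta$-ambiguous at $\theta$. Each bag has at most $3K^4$ scores within $2\delta_0$ of its top score.*

*(b) In the margin problem, at most $3\max(N,K^5)$ bags have $w_j(\theta_c)\ge-\gamma$.*

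*(c) In the margin problem with $N\ge K^5$, the function $f-2H\|\theta\|_K^2$ is concave on $U$, and $\partial_vf$ is strictly increasing in $v$ there. If $\eta$ selects the top instances at some point of $U$, then $f_\eta-K^{-40}H\|u\|_K^2$ is convex on $U$.*

**Proof.** (a) Apply (3) and (8) on a fine net, with slack threshold $-2\gamma$ and with $\delta+2^{-K^2}$ rounded up to a power of two. This gives the first claim.

For the second claim, fix a net point and condition on the top instance $i$ and its score $s$. Except with negligible probability, $|s|\le K^3$ and $\prod_{k\ne i}\Phi_k(s)\ge e^{-K^4}$. The other scores remain independent. The expected number of them above $s-\gamma$ is

$$
\sum_{k\ne i}\Big(1-\frac{\Phi_k(s-\gamma)}{\Phi_k(s)}\Big)\le-\ln\prod_{k\ne i}\frac{\Phi_k(s-\gamma)}{\Phi_k(s)}\le1,
$$

by Lemma 4.1. Apply (3).

(b) This follows from (3) and (8).

(c) By (b), at most $3N$ bags contribute to $f$ on $U$. Discard the others. Then $f$ is a minimum of $C^1$ piecewise quadratic functions whose second derivatives in direction $z$ are at most $4H\|z\|_K^2$. This proves concavity.

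Call a bag *stable* if $w_j(\theta_c)>\gamma$ and its top score at $\theta_c$ leads all others by more than $\gamma$. On $U$, a stable bag has positive slack and a constant top instance. By Lemma 4.1, the expected number of stable bags is at least $0.9N$.

Fix a unit vector $z=\alpha\theta_c+(e,\beta)$ with $e\perp u_c$. Then

$$
\langle z,\hat x_i\rangle=\alpha s_i(\theta_c)+\langle e,x_i\rangle+\beta,
$$

and the variables $\langle e,x_i\rangle$ are independent of the scores at $\theta_c$. We claim that the expected number of stable bags whose top instance has $|\langle z,\hat x_i\rangle|<K^{-17}$ is $O(N/K)$.

- If $\|e\|\ge K^{-3}$, condition on the scores. The remaining Gaussian term has standard deviation at least $K^{-4}$.
- If $|\alpha|\ge K^{-4}$, condition on the variables $\langle e,x_i\rangle$. The score $s_i$ is then confined to an interval of length at most $2\gamma/K$. Use Lemma 4.1 to compare it with a neighboring interval of length $\gamma$ on which the slack is positive.
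- Otherwise $|\beta|\ge1/2$, and hence $|\langle z,\hat x_i\rangle|\ge1/4$.

This proves the claim. Apply (3) on a $K^{-20}$-net of unit vectors. The sum of $\langle z,\hat x_i\rangle^2$ over the top instances of stable bags is then at least $K^{-35}N\|z\|^2$ for every $z$.

Stable bags contribute exact quadratics to $f$ and $f_\eta$ on $U$, and all other terms of $f_\eta$ are convex. Including the regularizer gives the remaining assertions. □

### 4.2. Accuracy of the bounds

Define

$$
\tau(\delta)=\begin{cases}K^9\big(\omega\sqrt\kappa\,\delta^{3/2}+\sqrt N\,\delta^2\big)&\text{for the margin problem},\\ K^9\sqrt{\kappa\delta}&\text{for the error problem}.\end{cases}
$$

All cube sizes in the tree are at least $e^{-O(K)}$.

**Lemma 4.3.** *Except with negligible probability, every cube $Q$ in the full tree of $B$ whose size satisfies $\kappa\delta\ge K^4$ has $e(Q)\le\tau(\delta)$.*

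**Proof.** Let $\ell_j(h_j)$ be the loss of bag $j$. We first approximate its expectation.

Allow $\theta$ to be complex with $\|\theta-\theta_c\|\le K^{-14}$, and extend $\|u\|$ as $(\sum_lu_l^2)^{1/2}$. For $|s|\le K^3$, each standardized argument $\zeta$ is within $O(K^{-10})$ of a real $\zeta_0=O(K^4)$. By (7),

$$
|\Phi(\zeta)|\le\Phi(\zeta_0)+O(K^{-10})\Phi'(\zeta_0)\le e^{-L(\zeta_0)}\big(1+O(K^{-6})L(\zeta_0)\big)\le1.
$$

Thus $\Pr[h_j(\theta)\le s]=\prod_i\Phi_i(s)$ extends holomorphically to this ball, with modulus at most 1. Taking $s=0$ covers the error problem. For the margin problem we use the identity

$$
\mathbb E\ell_j(h_j)=\ell_j(K^3)-\int_{-K^3}^{K^3}\ell_j'(s)\Pr[h_j\le s]\,ds+\text{negligible}.
$$

In either case, $\mathbb Ef$ agrees on $B$, up to a negligible term, with a holomorphic function bounded by $e^{O(K)}$ on the ball. By Cauchy's estimate, the Taylor polynomial of degree $K^2$ is within $2^{-K^2}$ of $\mathbb Ef$ on $B$.

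Next, write $\ell_j(h_j(\theta))=q_j(\theta)+r_j(\theta)$, where $q_j$ is the polynomial piece of the loss in use at $\theta_Q$. Then

$$
f=\mathbb Ef+\sum_j(q_j-\mathbb Eq_j)+\sum_j(r_j-\mathbb Er_j).
$$

The middle sum is a polynomial of degree at most 2, so it suffices to bound the last sum. We set $r_j$ to zero if the bag has an instance with $\|\hat x_i\|>K^2$. This changes expectations negligibly.

In the margin problem, split $r_j$ into two parts.

- The first comes from the top instance at $\theta_Q$ crossing the hinge. It has magnitude at most $\delta^2$, and vanishes unless $|w_j(\theta_Q)|\le\delta$.
- The second comes from a change of top instance. It has magnitude at most $2K^3\omega\delta$ by (9), and vanishes unless the bag is $\delta$-ambiguous at $\theta_Q$.

Applying (3) and (8) to each part bounds the last sum by $\tau/2$ on a fine net of $Q$. The sum is $e^{O(K)}$-Lipschitz, so the lemma follows.

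In the error problem, $|r_j|\le1$, and $r_j$ vanishes unless the bag is $\delta$-ambiguous at $\theta_Q$. Again (3) gives $\tau/2$ on a fine net. Passing to the nearest net point changes $f$ by at most $3K^4$, by Lemma 3.3, and changes $\mathbb Ef$ by at most 1. □

### 4.3. Isolation at every scale

The *direction* of $\theta$ is $u/\|u\|$ in the margin problem and $\theta/\|\theta\|$ in the error problem. Distances between directions are measured in $\|\cdot\|_K$.

For a cube size $\delta$, fix a maximal $\delta$-separated set of directions of points of $B$. Each member defines a *sector* $S$, consisting of the points of $B$ whose direction is within $\delta$ of it. The sectors cover $B$. A sector is *good* if

$$
\min_Sf\le\min_Bf+10\tau(\delta).
$$

**Lemma 4.4.** *Let $\kappa\delta\ge K^4$. In the margin problem, suppose also that $\omega\kappa>K^{-45}H$. Then the expected number of good sectors is at most $K^{O(d)}$.*

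**Proof.** Put $\rho=K^{40}\delta$. If $\rho>\delta_0$, there are only $K^{O(d)}$ sectors, so assume $\rho\le\delta_0$.

Fix a sector $S$, defined by the direction of $\theta_0=(u_0,v_0)\in B$. A point of $B$ is *far* if its direction is more than $K^7\rho$ from that of $\theta_0$. Let $E_S$ be the event that no minimizer of $f$ over $B$ is far. By a packing bound, at most $K^{O(d)}$ of the events $E_S$ hold for any one data set. It therefore suffices to prove

$$
\Pr[S\text{ is good}]\le2\Pr[E_S]+\text{negligible}.\tag{10}
$$

*Step 1: a move for one bag.* We move instances parallel to $u_0$. This changes their scores $s_i=s_i(\theta_0)$ and preserves their orthogonal components, which are independent of those scores.

In the margin problem, take an ordered pair $i,k$ in a positive bag, and write $s_i=c+z$ and $s_k=c-z$. Require that $|c|\le K^3$, that $c\le A_+-2\gamma$, and that all other scores in the bag are below $c-\gamma$. Let $\mathcal A_j$ be the event that this holds for some pair with $z\in(\rho,2\rho)$.

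Given everything except $z$, the density of $z$ varies by less than a factor 2 on $[-\gamma,\gamma]$. Hence an increasing map that preserves probability takes $(\rho,2\rho)$ onto an interval $(3\rho,\rho')$ with $\rho'\le5\rho$. This map is the move. It raises $z$ by an amount $a\in[\rho,4\rho]$.

In the error problem, take an instance $i$ of any bag $j$, require that all other scores in the bag are below $-\gamma$, and put $z=y_js_i$. Let $\mathcal A_j$ be the event that this holds for some $i$ with $z\in(-2\rho,-\rho)$. In the same way, the move takes this interval onto $(\rho,\rho')$ with $\rho'\le3\rho$.

In both problems, the moved instances can be recognized afterwards as those with the highest scores. So the move is a measure-preserving bijection from $\mathcal A_j$ onto a disjoint event $\mathcal A'_j$. By Lemma 4.1,

$$
\mu:=\sum_j\Pr[\mathcal A_j]\ge\kappa\rho/2\ge K^{43}.
$$

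*Step 2: the change of measure.* Move each bag in $\mathcal A_j$ independently with probability $p=K^{-3}\mu^{-1/2}$. Denote the old and new data by $X$ and $X'$. The density of $X'$ relative to $X$ is

$$
\prod_j(1+pZ_j)\le\exp\Big(p\sum_jZ_j\Big),\qquad Z_j=\mathbf 1_{\mathcal A'_j}-\mathbf 1_{\mathcal A_j}.
$$

Under the law of $X'$, the $Z_j$ are independent, with $\sum\mathbb EZ_j=2p\mu$ and $\sum\mathbb EZ_j^2=2\mu$. By (3), the exponent is $O(1/K)$ except with negligible probability. Therefore, for every event $E$,

$$
\Pr[X'\in E]\le2\Pr[X\in E]+\text{negligible}.\tag{11}
$$

The expected number of moves is $\nu=p\mu=K^{-3}\sqrt\mu\ge K^{18}$. Except with negligible probability, there are at most $3\nu$ moves.

*Step 3: a far point misses many moves.* Write a far point as $\theta'=\lambda\theta_0+(u^\perp,\beta)$ with $u^\perp\perp u_0$. For every point of $B$, this decomposition has $|\lambda-1|\le\delta_0$.

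In the margin problem, $\|u^\perp\|\ge K^5\rho/3$. The variable $Y_{ik}=\langle u^\perp,x_k-x_i\rangle=-Y_{ki}$ is independent of the scores at $\theta_0$, and $\Pr[|Y_{ik}|<20\rho]=O(1/K)$. The probabilities that $\mathcal A_j$ holds with the orders $(i,k)$ and $(k,i)$ are within a factor 2 of each other. So the expected number of moved bags with $Y_{ik}\ge20\rho$ is at least $0.3\nu$.

In the error problem, $\|(u^\perp,\beta)\|\ge K^5\rho/3$. Put $Y_i=\langle u^\perp,x_i\rangle+\beta$. If $\|u^\perp\|\ge K^2\rho$, then $Y_i$ has standard deviation at least $K\rho$. Otherwise $|\beta|\ge K^5\rho/4$, while $|\langle u^\perp,x_i\rangle|\le K^4\rho$. In either case, the expected number of moved bags with $|Y_i|\ge20\rho$ is at least $0.3\nu$.

Apply (3) on a fine net of the far points. Except with negligible probability, every far $\theta'$ has at least $\nu/10$ moved bags that it *misses*, meaning that before the move

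$$
s_k(\theta')-s_i(\theta')\ge10\rho\quad\text{(margin)},\qquad |s_i(\theta')|\ge10\rho\quad\text{(error)}.
$$

*Step 4: the sector gains more than any far point.* Let $\Gamma=f_X-f_{X'}$. Take $\theta\in S$ and a far point $\theta'$.

Consider the error problem. For a moved instance, $s_i(\theta)$ is within $\rho/10$ of $s_i(\theta_0)$, both before and after the move. The other scores of its bag are negative throughout $B$. So each move removes one error at $\theta$. It removes at most one error at $\theta'$, and none if $\theta'$ misses the bag. Thus

$$
\Gamma(\theta)-\Gamma(\theta')\ge\nu/10\ge K^{16}\sqrt{\kappa\delta}>10\tau.
$$

Consider the margin problem, and put $w=A_+-c\ge2\gamma$ for a moved bag. Throughout $B$, its slack before and after the move is $w+O(\delta_0)=w(1+O(K^{-28}))$. The decrease in its loss equals the increase in $h_j$ times the average of these two slacks.

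At $\theta$, instance $i$ is already top, because $\rho>3\delta$. The decrease there is $aw(1+O(K^{-28}))$. At $\theta'$, the decrease is at most $aw(1+O(K^{-28}))$. If $\theta'$ misses the bag, then $k$ remains top after the move, and the loss does not decrease. By (9),

$$
\Gamma(\theta)-\Gamma(\theta')\ge\nu\rho\omega\Big(\frac{K^{-16}}{20}-O(K^{-25})\Big)\ge K^{39}\omega\sqrt\kappa\,\delta^{3/2}.
$$

The hypothesis gives $N\le K^{45}\omega\kappa$, so $\tau\le2K^{32}\omega\sqrt\kappa\,\delta^{3/2}$. The difference again exceeds $10\tau$.

Hence, outside a negligible event, if $S$ is good for $X$ then $E_S$ holds for $X'$. Now (11) gives (10). □

### 4.4. Proof of Theorem 2.1

Sum the bound of Lemma 4.4 over all roots and levels to which it applies. By Markov's inequality, with probability at least $1-\varepsilon/2$ the total number of their good sectors is at most $K^{O(d)}/\varepsilon$. With probability at least $1-\varepsilon$, this bound and the conclusions of Lemmas 3.1, 3.3, 4.2 and 4.3 hold for all roots. The rest of the proof is deterministic.

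Let $B$ be a root containing the global minimizer $\theta^*$, and fix a nested sequence of cubes $Q^*$ containing $\theta^*$. Suppose that $\kappa\delta_0<K^4$, or that $N<K^5$ in the margin problem. Then Lemma 4.2(a,b) shows that $B$ has at most $9K^9$ relevant instances. So $B$ is closed, and we are done. We exclude these cases from now on.

Consider a level with $\kappa\delta\ge K^4$. A *contender* is an admissible cube $Q$ of this level with $\hat f(Q)\le\hat f(Q^*)$. We claim that there are at most $K^{O(d)}/\varepsilon$ contenders.

Write $\bar f=f-f(\theta^*)\ge0$. By (6) and Lemma 4.3, every contender satisfies $\min_Q\bar f\le10\tau$. A minimizer of $f$ on $Q$ therefore lies in a good sector.

In the error problem, the points of a sector that lie within $\delta$ of $\{\|u\|=1\}$ have diameter $K^{O(1)}\delta$. Each good sector thus accounts for $K^{O(d)}$ contenders, and the claim follows.

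For the margin problem, we need a second estimate. Let $\theta,\theta'$ be within $10\delta_0$ of $B$ in $\|\cdot\|_K$. Apply the concavity in Lemma 4.2(c) to the segment from $\theta'$ to $\theta'+5(\theta-\theta')$, and use $\bar f\ge0$. This gives

$$
\bar f(\theta')\le\tfrac54\bar f(\theta)+10H\|\theta-\theta'\|_K^2.\tag{12}
$$

Approximating $f$ by a constant, we obtain $e(Q)\le\frac18\min_Q\bar f+5H\delta^2$. Applying (6) to $Q$ and $Q^*$ shows that every contender satisfies

$$
\min_Q\bar f\le84H\delta^2.\tag{13}
$$

Since $\partial_vf$ is strictly increasing on $U$, condition (5) admits at most $2K^3+1$ cubes with a given $u_Q$. It remains to count the possible values of $u_Q$.

*Case 1: $\omega\kappa\le K^{-45}H$.* Let $\theta\in B$, and suppose that $\Delta=\|u-u^*\|_K\ge\delta$. Let $\eta$ select the top instances at $\theta^*$. Since $\theta^*$ minimizes $f_\eta$, Lemma 4.2(c) gives

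$$
f_\eta(\theta)\ge f(\theta^*)+K^{-40}H\Delta^2.
$$

A bag contributes to $f_\eta(\theta)-f(\theta)$ only if it is $\Delta$-ambiguous at $\theta^*$, and it then contributes at most $2K^3\omega\Delta$. By Lemma 4.2(a), there are at most $2K\kappa\Delta$ such bags. Hence

$$
\bar f(\theta)\ge\big(K^{-40}H-4K^4\omega\kappa\big)\Delta^2\ge\tfrac12K^{-40}H\Delta^2.
$$

By (13), every contender contains a point with $\|u-u^*\|_K\le K^{21}\delta$. So there are $K^{O(d)}$ contenders.

*Case 2: $\omega\kappa>K^{-45}H$.* Here the bound on good sectors applies. Let $\theta_1,\theta_2$ lie in one sector and satisfy $\bar f\le84H\delta^2$. Put $\theta_3=(\|u_2\|u_1/\|u_1\|,\,v_2)$. Then $\|\theta_3-\theta_2\|_K\le6\delta$, so (12) gives $\bar f(\theta_3)=O(H\delta^2)$.

The direction of $u$ is constant on the segment from $\theta_1$ to $\theta_3$. Hence $f$ agrees there with a single $f_\eta$. By Lemma 4.2(c),

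$$
0\le\bar f\Big(\frac{\theta_1+\theta_3}2\Big)\le O(H\delta^2)-\tfrac14K^{-40}H\|u_1-u_3\|_K^2.
$$

It follows that $\|u_1-u_2\|_K\le K^{21}\delta$. Each good sector again accounts for $K^{O(d)}$ contenders. This proves the claim.

Choose $c_1$ so that $W$ exceeds the bound in the claim. By induction, $Q^*$ is retained at every level with $\kappa\delta\ge K^4$. Since $\kappa\le e^{3K}$, the last such level comes before level $5K$ and has $\kappa\delta<2K^4$. At that level, Lemma 4.2(a) shows that $Q^*$ has at most $3K^5\cdot3K^4\le K^{10}$ relevant instances. It is therefore closed, and Lemma 3.4 supplies a global minimizer. □

## 5. Concluding remarks

For a fixed number of features and a fixed level of Gaussian noise, the exact multiple instance SVM can be computed in near-linear time with high probability, whatever the underlying bags are. The same holds for the hyperplane with the fewest errors. For the question raised in [13], Proposition 2.4 shows that no choice of $M\ge8$ makes the bounds of (1) grow faster than logarithmically in the tree size. Branching on the hyperplane does find the optimum quickly.

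The constants in our exponents are large, and we make no claim about practical running times. The algorithm also gives no certificate, because its estimates are accurate only with high probability over the noise. It remains open whether an algorithm that is always correct can have expected running time $g(d,\sigma)\,n^{O(1)}$ on perturbed data. Nonlinear kernels are another direction for future work.

## References

[1] S. Andrews, I. Tsochantaridis, T. Hofmann, Support vector machines for multiple-instance learning, in: Advances in Neural Information Processing Systems, vol. 15, 2003, pp. 561–568.

[2] D. Arthur, B. Manthey, H. Röglin, Smoothed analysis of the k-means method, Journal of the ACM 58 (5) (2011), Article 19.

[3] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM Journal on Computing 35 (2006) 855–881.

[4] T.M. Chan, A (slightly) faster algorithm for Klee's measure problem, Computational Geometry 43 (2010) 243–250.

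[5] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos, Smoothed analysis for learning concepts with low intrinsic dimension, arXiv:2407.00966, 2024.

[6] S. Chatterjee, A general method for lower bounds on fluctuations of random variables, Annals of Probability 47 (2019) 2140–2171.

[7] J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, Journal of Computer and System Sciences 72 (2006) 1346–1367.

[8] S.S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, arXiv:2103.09807, 2021.

[9] T.G. Dietterich, R.H. Lathrop, T. Lozano-Pérez, Solving the multiple instance problem with axis-parallel rectangles, Artificial Intelligence 89 (1997) 31–71.

[10] G. Doran, S. Ray, A theoretical and empirical analysis of support vector machine methods for multiple-instance classification, Machine Learning 97 (2014) 79–102.

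[11] J.-B. Grill, M. Valko, R. Munos, Optimistic optimization of a Brownian, in: Advances in Neural Information Processing Systems, vol. 31, 2018.

[12] J. Kim, D. Pollard, Cube root asymptotics, Annals of Statistics 18 (1990) 191–219.

[13] O.E. Kundakcioglu, O. Seref, P.M. Pardalos, Multiple instance learning via margin maximization, Applied Numerical Mathematics 60 (2010) 358–369.

[14] O.L. Mangasarian, E.W. Wild, Multiple instance classification via successive linear programming, Journal of Optimization Theory and Applications 137 (2008) 555–568.

[15] A. Munteanu, S. Omlor, J.M. Phillips, Hardness of high-dimensional linear classification, arXiv:2603.19061, 2026.

[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] M.H. Poursaeidi, O.E. Kundakcioglu, Robust support vector machines for multiple instance learning, Annals of Operations Research 216 (2014) 205–227.

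[18] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, Journal of Symbolic Computation 13 (1992) 255–299.

[19] S. Sabato, N. Tishby, Multi-instance learning with any hypothesis class, Journal of Machine Learning Research 13 (2012) 2999–3039.

[20] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, Journal of the ACM 51 (2004) 385–463.
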